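\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\diag{\mathop{\mathrm{diag}}}
\def\far{\mathrm{far}}
\def\near{\mathrm{near}}

\begin{document}
\begin{frontmatter}

\title{Accurate eigenvalue decomposition of arrowhead matrices
without conditioning assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an algorithm for irreducible real symmetric arrowhead matrices of
order $n$ with binary floating-point entries. We assume a small unit roundoff
$u$ with $4n^2u\le1$ and the absence of overflow and underflow, but nothing
about conditioning. All eigenvalues are computed with relative error $O(u)$ in
$O(n^2\ell)$ operations, where $\ell$ is the length of a floating-point number
and the constants are absolute. At the same cost, all eigenvector components
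are computed with relative error $O(u)$, except for disjoint pairs of
eigenvalues whose relative distance is below about $u^3$. For such a pair we
obtain a componentwise accurate, numerically orthonormal basis of the invariant
subspace. Its individual eigenvectors are obtained with a number of extra bits
logarithmic in the reciprocal of that distance. The method splits the secular
function according to near and far poles, and computes $n$ Schur complements
exactly. It extends to Hermitian arrowhead, diagonal-plus-rank-one and
triangular arrowhead matrices.
\end{abstract}

\end{frontmatter}

\section{Introduction and Preliminaries}

We study the eigenvalue problem for the real symmetric matrix of order $n\ge2$
\begin{equation}\label{A}
A=\begin{bmatrix}D&z\\ z^T&\alpha\end{bmatrix},\qquad
D=\diag(d_1,\dots,d_{n-1}),\qquad
z=\begin{bmatrix}\zeta_1&\cdots&\zeta_{n-1}\end{bmatrix}^T,
\end{equation}
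whose entries are floating-point numbers, regarded as exact. This problem is
the inner step of a tridiagonal divide-and-conquer method \cite{GE95}, and it
occurs in several physical models \cite{JSB,OS90}. Until Section 6 we take $A$
to be ordered and irreducible, so that $d_1>\dots>d_{n-1}$ and no $\zeta_j$
vanishes.

Put $d_0=\infty$ and $d_n=-\infty$. The Pick (or secular) function
\begin{equation}\label{Pick}
f(x)=\alpha-x-\sum_{j=1}^{n-1}\frac{\zeta_j^2}{d_j-x}
\end{equation}
has the poles $d_1,\dots,d_{n-1}$ and decreases strictly on each interval
$I_k=(d_k,d_{k-1})$. Its only zero in $I_k$ is the eigenvalue $\lambda_k$, and
a unit eigenvector is
\begin{equation}\label{vec}
v_k=\frac{x_k}{\|x_k\|_2},\qquad
x_k=\begin{bmatrix}(D-\lambda_kI)^{-1}z\\-1\end{bmatrix}.
\end{equation}

Solvers based on (\ref{Pick}) take $O(n^2)$ operations \cite{GE95,OS90}, or
fewer with multipole acceleration \cite{OX21}. Their errors are measured
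against $\|A\|_2$. Extra precision as a way to orthogonal eigenvectors is
studied in \cite{Bar93,ST91}. Relatively accurate eigenvalues can be had from
rank-revealing decompositions \cite{DGE99,DMM03}, with minors evaluated in
sparse arithmetic \cite{Dem02}. That approach takes at least cubic time, and its
eigenvector bounds are normwise.

The closest earlier result is due to Jakov\v{c}evi\'c Stor, Slapni\v{c}ar and
Barlow \cite{JSB}; see \cite{JSB2} for diagonal-plus-rank-one matrices. They
compute an eigenvalue $\lambda$ from $(A-d_iI)^{-1}$, where $d_i$ is the nearest
pole. Theorems 6 and 7 of \cite{JSB} bound the relative errors in $\lambda$ and
in every component of its eigenvector. The bounds grow at least like $n^{3/2}u$,
where $u$ is the unit roundoff, and they rest on two conditions. First,
$K_\nu=|\lambda-d_i|\,\|(A-d_iI)^{-1}\|_2$ must be moderate; otherwise different
shifts are proposed. Second, one of the quantities
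\begin{equation}\label{KbKz}
K_b=\frac{|\alpha-d_i|+\sum_{j\ne i}\zeta_j^2/|d_j-d_i|}
{\big|\alpha-d_i-\sum_{j\ne i}\zeta_j^2/(d_j-d_i)\big|},\qquad
K_z=\frac{\|z\|_2}{|\zeta_i|}
\end{equation}
must be moderate.\footnote{We set $K_b=\infty$ if the denominator vanishes. The
condition on $z$ in \cite{JSB} is stated with the 1-norm.} Doubled precision
covers $K_b=O(1/u)$. Beyond that, the precision has to grow with $\log K_b$. As
Example \ref{ex1} shows, no fixed precision is enough for that algorithm, even
for a well separated eigenvalue of a matrix of order four.

We remove both conditions. Our assumptions, detailed in Section 3, are binary
arithmetic with small $u$, no overflow or underflow, and $4n^2u\le1$. Let $\ell$
be the length of a floating-point number, and let
\begin{equation}\label{K}
G_i=\lambda_i-\lambda_{i+1},\qquad K_g=\max\{1,|d_i|/G_i\},\qquad
K_i=\min\{K_b,K_z,K_g\}.
\end{equation}
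Theorem \ref{main} gives the following, with all constants independent of $n$
and $A$.
\begin{itemize}
\item[-] Every eigenvalue is computed with relative error $O(u)$, at a total
cost of $O(n^2\ell)$ operations. No condition number enters the error or the
cost.
\item[-] Every eigenvector component can be computed with relative error
$O(u)$. Only the required precision depends on $K_i$, and doubled precision is
enough if $K_i\le1/u$. In particular, it is enough whenever $G_i\ge u|d_i|$,
whatever the values of $K_\nu$, $K_b$ and $K_z$.
\item[-] If the precision is capped, the whole computation takes $O(n^2\ell)$
operations for every $A$. A pair $v_i,v_{i+1}$ with $K_i>u^{-3}$ may then be
replaced by a componentwise accurate basis of its span.
\end{itemize}
For a fixed format these counts are $O(n^2)$, as in \cite{JSB}, where the number
of bisection steps is also treated as a constant. One case is not settled: we
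have no bound polynomial in $n$ and $\ell$ for separating the two eigenvectors
of an arbitrarily close pair (Remark \ref{open}).

From \cite{JSB} we take the idea of computing the offset from the nearest pole
to high relative accuracy, with extra precision spent only on a constant term.
The new ingredients are a constant term that changes with the trial point, the
exact computation of its unshifted values in $O(n^2)$ operations, and a bound
on the remaining cancellation in terms of $G_i$.

Section 2 presents the eigenvalue algorithm. Section 3 contains the error
analysis, and Section 4 the complete algorithm and the main theorem. Examples
and applications follow in Sections 5 and 6. All theorems are proved in
Appendix A.

\section{Basic splitting algorithm}

Let the shift $\sigma$ be zero or a pole, and put $\delta_j=d_j-\sigma$.
Consider a point $\sigma+\mu$ which is not a pole, with $t=|\mu|>0$. We call
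$d_j$ \emph{far} if $|\delta_j|>t$, and \emph{near} otherwise. For the far poles
only, we use the identity
$$
\frac1{\delta_j-\mu}=\frac1{\delta_j}+\frac{\mu}{\delta_j(\delta_j-\mu)}.
$$
This gives
\begin{equation}\label{split}
f(\sigma+\mu)=c(t)-\mu-\sum_{j=1}^{n-1}\tau_j,
\end{equation}
where
\begin{equation}\label{c0}
c(t)=(\alpha-\sigma)-\sum_{\far}\frac{\zeta_j^2}{\delta_j}
\end{equation}
and
$$
\tau_j=\frac{\zeta_j^2}{\delta_j-\mu}\quad(d_j\text{ near}),\qquad
\tau_j=\frac{\mu\,\zeta_j^2}{\delta_j(\delta_j-\mu)}\quad(d_j\text{ far}).
$$
We measure the size of the terms by
$$
T=t+\sum_{j=1}^{n-1}|\tau_j|,\qquad M=|c(t)|+2T.
$$
A \emph{test} at $\sigma+\mu\in I_k$ evaluates (\ref{split}). It reports
$\lambda_k>\sigma+\mu$ if the computed value is positive, and
$\lambda_k\le\sigma+\mu$ otherwise. We shall see that harmful cancellation can
occur only inside $c(t)$.

For $\sigma=0$ the constant term is the Schur complement
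$$
S(t)=\alpha-\sum_{|d_j|>t}\frac{\zeta_j^2}{d_j},\qquad t\ge0,
$$
which takes at most $n$ values. Algorithm \ref{schur} computes them exactly. It
works with \emph{fractions} $\pm2^ea/b$, where $a$ and $b$ are positive integers
with the same number of bits. We call $e$ the \emph{level} of the fraction. Two
fractions are added only if their levels are close, so large differences of
exponents are never written out in bits. This adapts to rational numbers the
floating-point expansions of Priest \cite{Pri91} and Shewchuk \cite{She97}, and
the sparse arithmetic of \cite{Dem02}.

\begin{algorithm}
\caption{$\mathbf{schur}(D,z,\alpha)$}\label{schur}
{\small \% Represents each $S(t)$ exactly as the sum of a list of fractions}

start with an empty list

\textbf{for} $q=\alpha$, and then $q=-\zeta_j^2/d_j$ for $d_j\ne0$ in order of
decreasing $|d_j|$

\quad \textbf{while} $q\ne0$ and the list contains $q'$ with level within $3$ of
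that of $q$

\qquad remove $q'$ from the list and set $q=q+q'$, exactly

\quad \textbf{end}

\quad insert $q$ if $q\ne0$, and store a copy of the list

\textbf{end}
\end{algorithm}

Algorithm \ref{eigval} then finds $\lambda_k$ by bisection in working precision.
It halves the number of floating-point numbers in the bracket, rather than the
length of the bracket. The integer $H$ is defined in (\ref{H}).

\begin{algorithm}
\caption{$\lambda=\mathbf{eigval}(k)$}\label{eigval}
{\small \% Computes $\lambda_k$, using the lists of Algorithm \ref{schur}}

\textbf{if} $0\in I_k$ and $S(0)=0$, return $\lambda=0$

find the sign of $\lambda_k$; if $0\in I_k$, it is the sign of $S(0)=f(0)$

let $[\mathit{left},\mathit{right}]$ be the part of $\overline{I_k}$ with that
sign and modulus in $[2^{-H},2^H]$

\textbf{while} there are floating-point numbers strictly between $\mathit{left}$
and $\mathit{right}$

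\quad let $x$ be a median of them, and test at $x$ with $\sigma=0$, $\mu=x$

\quad \textbf{if} the test reports $\lambda_k>x$, set $\mathit{left}=x$,
\textbf{else} set $\mathit{right}=x$

\textbf{end}

$\lambda=\mathit{right}$
\end{algorithm}

\section{Accuracy of the algorithm}

Floating-point numbers are binary, with $p$-bit significands, rounding to
nearest, and $u=2^{-p}$. As in \cite{JSB}, overflow and underflow are excluded.
We assume that $u$ is below a suitable absolute constant and that $4n^2u\le1$.
All constants implied by $O(\cdot)$ are absolute.

Let the nonzero entries of $A$ have moduli in $[2^{-E},2^E]$, where $E\ge1$ is an
integer, and set
\begin{equation}\label{H}
\ell=p+\lceil\log_2E\rceil,\qquad H=2n(E+p).
\end{equation}
An \emph{operation} is an arithmetic operation, square root or comparison on
$p$-bit floating-point numbers or integers, or on exponents. Longer numbers are
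handled by the schoolbook methods, so one step in $sp$-bit arithmetic costs
$O(s^2)$ operations.

Floating-point sums are formed by compensated summation. With unit roundoff
$\eta$, its error for $m$ numbers $a_j$ is at most
$\eta|\sum a_j|+\gamma^2\sum|a_j|$, where $\gamma=(m-1)\eta/(1-(m-1)\eta)$
\cite[Proposition 4.5]{ORO05}. For $m=O(n)$ and $\eta\le u$ this is
$O(\eta)\sum|a_j|$. The method delivers all partial sums in $O(m)$ steps.

The difference of two floating-point numbers can be stored exactly in two such
numbers \cite{Dek71}. Hence the comparisons among the $|\delta_j|$ and $t$ are
made exactly. We also use the fact that distinct floating-point numbers satisfy
\begin{equation}\label{sep}
|d_j-d_i|\ge u|d_i|.
\end{equation}

\subsection{Accuracy of the Schur complements}

\begin{theorem}\label{Tschur}
Algorithm \ref{schur} takes $O(n^2)$ operations. The fractions $q$ in the list
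that represents $S(t)$ satisfy $\sum|q|\le2|S(t)|$. In particular, $S(t)=0$ if
and only if the list is empty. For any $t\ge0$ and any integer $s\ge1$, the value
$S(t)$ is obtained with relative error $O(u^s)$ in $O(ns^2)$ further operations.
\end{theorem}

\subsection{Accuracy of the tests and of the eigenvalues}

We call a test at $\sigma+\mu\in I_k$ \emph{reliable} if its report is correct
unless $|\sigma+\mu-\lambda_k|=O(u)|\mu|$.

\begin{theorem}\label{Ttest}
Let $\sigma+\mu\in I_k$ and $\theta=|\sigma+\mu-\lambda_k|/t$. Then
\begin{equation}\label{lower}
|f(\sigma+\mu)|\ge\frac{\theta}{2+\theta}\,T.
\end{equation}
If each $\tau_j$ is computed with relative error $O(u)$, and $c(t)$ with
absolute error $O(u)M$, then the test is reliable.
\end{theorem}

Nothing is assumed here about the other eigenvalues, which is why $K_\nu$ does
not appear in our bounds.

\begin{theorem}\label{Tval}
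If $\sigma$ is zero or a pole and $\lambda_k\ne\sigma$, then
$2^{-H}\le|\lambda_k-\sigma|\le2^H$. Algorithm \ref{eigval} takes $O(n\ell)$
operations, and its result satisfies
$|\widetilde\lambda_k-\lambda_k|\le O(u)|\lambda_k|$.
\end{theorem}

\subsection{Accuracy of the shifted constant term}

For the eigenvector we need the offset of $\lambda_k$ from a neighboring pole to
high relative accuracy. Put $h=fl(d_{k-1}-d_k)/2$ for $1<k<n$, and $h=2^H$ for
$k\in\{1,n\}$. Let $\sigma=d_i$ be a finite endpoint of $I_k$. A floating-point
number $\mu$ is \emph{admissible} if $\sigma+\mu\in I_k$ and $t=|\mu|\le h$. A
pole with $\delta_j\mu>0$ then has $|\delta_j|\ge2t/(1+u)$, so
\begin{equation}\label{adm}
|\delta_j|+t\le4\,|\delta_j-\mu|\qquad\text{for all }j.
\end{equation}
Consequently $\delta_j-\mu$, $\tau_j$ and $T$ are computed in working precision
with relative error $O(u)$.

If $t\ge|\sigma|$, the shift is not needed, and we test at $fl(\sigma+\mu)$ with
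shift zero. So let $t<|\sigma|$. The poles indexed by
$J=\{j:|d_j|>2|\sigma|\}$ are then far. Since
$1/\delta_j=1/d_j+\sigma/(d_j\delta_j)$, we have a second formula for the
constant term,
\begin{equation}\label{c1}
c(t)=S(2|\sigma|)-\sigma-\sum_{j\in J}\frac{\sigma\zeta_j^2}{d_j\delta_j}
-\sum_{\far,\ j\notin J}\frac{\zeta_j^2}{\delta_j}.
\end{equation}
Let $W_0$ and $W_1$ be the sums of the moduli of the terms in (\ref{c0}) and
(\ref{c1}), where $\alpha-\sigma$ and $S(2|\sigma|)$ each count as one term. Put
$W=\min\{W_0,W_1\}$.

\begin{theorem}\label{TW}
Let $\sigma=d_i$, and let $\mu$ be admissible with $t<|\sigma|$. Then
\begin{itemize}
\item[(i)] $W_1\le9\max\big\{1,\ 2|\sigma|/\max\{G_i,2t\}\big\}\,M$,
\item[(ii)] $W_0\le K_zM$,
\item[(iii)] $W_0\le K_bM$ if $t<u|\sigma|$ and $K_b<\infty$.
\end{itemize}
Hence $W\le18\max\{1/u,K_i\}\,M$, and $W\le18M/u$ if $t\ge u|\sigma|/2$.
\end{theorem}

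The algorithm does not know $G_i$, so it checks a running error bound and raises
the precision when necessary, in the manner of \cite{She97}. For given $\sigma$
and $s$, we tabulate (\ref{c0}), (\ref{c1}), $W_0$ and $W_1$ for all
$t<|\sigma|$ in $sp$-bit arithmetic. These are partial sums in order of
decreasing $|\delta_j|$, an order obtained by merging two sorted lists. The table
therefore costs $O(ns^2)$ operations. In a test we use the formula with the
smaller computed weight $\widetilde W$, and round its value to a $p$-bit number
$\widetilde c$. We \emph{accept} $\widetilde c$ if
\begin{equation}\label{accept}
u^{s-1}\widetilde W\le20\,\big(|\widetilde c\,|+2\widetilde T\big),
\end{equation}
where $\widetilde T$ is the computed value of $T$.

\begin{theorem}\label{Tacc}
Under the assumptions of Theorem \ref{TW}, an accepted value satisfies
$|\widetilde c-c(t)|=O(u)M$. For $s\ge2$, the value is accepted whenever
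$K_i\le u^{1-s}$ or $t\ge u|\sigma|/2$.
\end{theorem}

\subsection{Very close pairs of eigenvalues}

If the two eigenvalues next to a pole are extremely close, their invariant
subspace can be found without the constant term. Let $\sigma=d_i$ and
$g=1+\sum_{j\ne i}\zeta_j^2/\delta_j^2$. Define $y,y'\in\mathbb R^n$ by
\begin{equation}\label{pair}
\begin{aligned}
y_j&=\zeta_j/\delta_j, & y_i&=0, & y_n&=-1,\\
y'_j&=-\zeta_i\zeta_j/(g\,\delta_j^2),\qquad & y'_i&=1,\qquad & y'_n&=0,
\end{aligned}
\end{equation}
where $j\notin\{i,n\}$. Working precision gives all these components with
relative error $O(u)$ in $O(n)$ operations.

\begin{theorem}\label{Tpair}
If $G_i\le u^2|d_i|$, then $\mathrm{span}\{v_i,v_{i+1}\}$ has a basis
$\widehat y,\widehat y'$ such that $\widehat y_j=y_j(1+O(u))$ and
$\widehat y'_j=y'_j(1+O(u))$ for all $j$, and
$|\widehat y^T\widehat y'|\le O(u)\|\widehat y\|_2\|\widehat y'\|_2$.
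\end{theorem}

\section{Final algorithm}

Algorithm \ref{final} combines these parts. Its parameter
$s_{\max}\in\{4,\infty\}$ limits the precision of the tables. The tests
themselves always run in working precision.

\begin{algorithm}
\caption{$[\widetilde\lambda,\widetilde V]=\mathbf{spliteig}(D,z,\alpha,s_{\max})$}
\label{final}

run Algorithm \ref{schur}

\textbf{for} $k=1,\dots,n$

\quad $\widetilde\lambda_k=\mathbf{eigval}(k)$

\quad {\small \% Select the pole $\sigma=d_i$}

\quad \textbf{if} $k=1$, set $i=1$, \textbf{elseif} $k=n$, set $i=n-1$

\quad \textbf{elseif} $\mathbf{test}(k,h)$ reports $\lambda_k>d_k+h$, set
$i=k-1$, \textbf{else} set $i=k$

\quad {\small \% Compute the offset and the eigenvector}

\quad bisect as in Algorithm \ref{eigval} over admissible $\mu$ with
$|\mu|\ge2^{-H}$, using $\mathbf{test}(i,\mu)$

\quad compute column $k$ of $\widetilde V$ by (\ref{vec}), with $\delta_j-\mu$ in
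place of $d_j-\lambda_k$

\textbf{end}

\textbf{for} each marked $i$, set columns $i$, $i+1$ to $y/\|y\|_2$,
$y'/\|y'\|_2$ from (\ref{pair})

\medskip
$\mathbf{test}(i,\mu)$:
{\small \% $\sigma=d_i$; each new shift starts with $s=1$}

\quad \textbf{if} $|\mu|\ge|\sigma|$, test at $fl(\sigma+\mu)$ with shift zero
(at the point $0$, use $S(0)$)

\quad \textbf{else}

\qquad \textbf{while} (\ref{accept}) fails

\qquad\quad \textbf{if} $s=s_{\max}$, mark $i$ and go to the next $k$

\qquad\quad set $s=2s$ and recompute the table

\qquad \textbf{end}

\qquad test at $\sigma+\mu$, using (\ref{split}) with $\widetilde c$

\quad \textbf{end}
\end{algorithm}

\begin{theorem}\label{main}
Let $A$ be an ordered irreducible matrix of the form (\ref{A}), and let the
arithmetic be as in Section 3.
\begin{itemize}
\item[(a)] The eigenvalues are computed in $O(n^2\ell)$ operations, and
$$|\widetilde\lambda_k-\lambda_k|\le O(u)\,|\lambda_k|,\qquad k=1,\dots,n.$$
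\item[(b)] If $s_{\max}=\infty$, every component of every $v_k$ is computed with
relative error $O(u)$. Let $d_i$ be the pole selected for $\lambda_k$. After
Algorithm \ref{schur}, the vector $v_k$ costs
$$O\big(n\ell+n\,(\log_2K_i)^2/p^2\big)$$
operations. If $K_i\le1/u$, its tables use at most $2p$ bits.
\item[(c)] If $s_{\max}=4$, Algorithm \ref{final} takes $O(n^2\ell)$ operations
in total. Every marked index satisfies $K_i>u^{-3}$, and hence $G_i<u^3|d_i|$.
The pairs $\{i,i+1\}$ with $i$ marked are disjoint. There is a matrix $Y$ with
unit columns such that
$$|\widetilde V_{jk}-Y_{jk}|\le O(u)\,|Y_{jk}|\qquad\text{for all }j,k.$$
For marked $i$, columns $i$ and $i+1$ of $Y$ form a basis of
$\mathrm{span}\{v_i,v_{i+1}\}$. Every other column $k$ equals $v_k$.
\end{itemize}
In both (b) and (c), every entry of $\widetilde V^T\widetilde V-I$ is $O(u)$.
\end{theorem}

\begin{remark}
Algorithm \ref{schur} is the only shared computation. After it, the eigenpairs
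can be computed in parallel. Unlike in \cite{JSB}, a single eigenpair computed
from scratch also bears this $O(n^2)$ cost. The algorithm uses exact integer
arithmetic on significands, so it lies outside the pure $(1+\delta)$ model of
rounding. In that model even a sum of three numbers cannot be computed accurately
\cite{Dem02}.
\end{remark}

\begin{remark}\label{open}
We always have $K_i\le K_z\le\sqrt n\,4^E$. Thus the total cost in (b) is
$O(n^2(\ell+E^2/p^2))$, which is quadratic in $n$ for each fixed format. However,
$E$ may be exponential in $\ell$. Parts (a) and (c) are polynomial in the length
of the input, as required in the long exponent model of \cite{Dem02}. We do not
know whether the two eigenvectors of a marked pair can always be separated in
polynomial time in that model.
\end{remark}

\section{Examples}

The examples are worked out analytically or from published data. They are not
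machine experiments.

\begin{example}\label{ex1}
Let $D=\diag(m,1,-m)$, $z=\begin{bmatrix}m&1&m\end{bmatrix}^T$ and $\alpha=0$,
where $m=2^N$. Then
$$
f(x)=-x-\frac{2xm^2}{m^2-x^2}-\frac1{1-x}.
$$
As $m\to\infty$, the eigenvalues $\lambda_2$ and $\lambda_3$ tend to
$(3\pm\sqrt{21})/6$, so $\lambda_2\approx1.264$. For the pole $d_2=1$ we have
$K_\nu=1$, $K_b\approx2m/3$ and $K_z\approx\sqrt2\,m$. The algorithm of
\cite{JSB} needs the number
$$
b=1+\frac{m^2}{m-1}-\frac{m^2}{m+1}\approx3.
$$
Up to a negligible error it returns $1+1/\nu$, where $\nu$ is the positive root
of $\nu^2-b\nu-3=0$. With at most $N-2$ bits, both $m-1$ and $m+1$ round to $m$.
The computed $b$ is then $0$ or $1$, depending on the order of summation, and the
result is $1.577$ or $1.434$. For $N=120$ this happens in IEEE quadruple
precision.

Algorithm \ref{schur} finds $S(t)=0$ exactly for $1\le t<m$. Moreover, $G_2>1$,
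so $K_2=1$. Theorem \ref{main} gives $\lambda_2$ and $v_2$ to high relative
accuracy, with a precision that does not depend on $N$.
\end{example}

\begin{example}
Example 3 of \cite{JSB} has $D=\diag(10^{10},4,3,2,1)$,
$z=\begin{bmatrix}10^{10}&1&1&1&1\end{bmatrix}^T$ and $\alpha=10^{10}$. At the
four small poles $K_b>3\cdot10^9$. The eigenvalues listed there show that
$K_i\le K_g<5$ at every pole.
\end{example}

\begin{example}
Let $D=\diag(4,1,1/4)$, $z=\begin{bmatrix}2&\omega&1\end{bmatrix}^T$ and
$\alpha=1$, where $0<\omega\le u^2/2$. At the pole $d_2=1$ we have $K_b=\infty$
and $g=29/9$. The eigenvalues next to it are approximately
$1\pm3\omega/\sqrt{29}$, so $K_2$ is of order $1/\omega$. Theorem \ref{Tpair}
applies, however small $\omega$ is, with
$$
y=\begin{bmatrix}\frac23&0&-\frac43&-1\end{bmatrix}^T,\qquad
y'=\begin{bmatrix}-\frac{2\omega}{29}&1&-\frac{16\omega}{29}&0\end{bmatrix}^T.
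$$
\end{example}

\section{Applications}

We carry the results over to the other matrix classes treated in \cite{JSB}. The
assumptions on the arithmetic remain in force, and all parameters are
floating-point numbers.

\subsection{Hermitian and reducible arrowhead matrices}

For an irreducible Hermitian arrowhead matrix, replace $\zeta_j^2$ by
$|\zeta_j|^2$. This weight enters Algorithm \ref{schur} as two separate
fractions, one for the real part and one for the imaginary part. Elsewhere it is
needed only to the relative accuracy of the current precision. Formula
(\ref{vec}) is unchanged, and in (\ref{pair}) the product $\zeta_i\zeta_j$ becomes
$\overline{\zeta_i}\zeta_j$. In the proof of Theorem \ref{Tval} the scaled matrix
has Gaussian integer entries, and its characteristic polynomial still has integer
coefficients. Hence Theorem \ref{main} holds, with conjugate transposes in place
of transposes.

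Part (a) also holds for reducible matrices. A diagonal entry $d_j$ with
$\zeta_j=0$ is an eigenvalue. A pole that occurs $r$ times among the remaining
entries contributes $r-1$ eigenvalues equal to it. The other eigenvalues are the
zeros of $f$, one in each interval determined by the distinct poles. (If $z=0$,
this zero is $\alpha$.) The proofs of Theorems \ref{Tschur}--\ref{Tval} allow
repeated poles, so we keep their terms separate. This avoids the rounding errors
of a deflating rotation.

\subsection{Diagonal-plus-rank-one matrices}

Let $A=D+\rho zz^T$ be of order $n\ge2$, with $d_1>\dots>d_n$, all
$\zeta_j\ne0$ and $\rho>0$. For $\rho<0$, consider $-A$. The eigenvalues satisfy
$\lambda_1>d_1>\dots>\lambda_n>d_n$, and they are the zeros of
$$
f(x)=-\frac1\rho-\sum_{j=1}^n\frac{\zeta_j^2}{d_j-x}.
$$
Set $\alpha=-1/\rho$, which is a fraction, and delete everything that came from
the term $-x$ of (\ref{Pick}). These are $-\mu$ in (\ref{split}), the separate
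term $-\sigma$ in (\ref{c0}) and (\ref{c1}), the corresponding $-d_i$ in
$\alpha-d_i$ in (\ref{KbKz}), the summand $t$ in $T$, the summand $1$ in $g$, and
the constant last components of $x_k$, $y$ and $y'$. All proofs hold with the
corresponding summands deleted.

Three details change. The eigenvalue $\lambda_n$ is now selected as an interior
one. The entries of $A$ are integer multiples of $2^{-3(E+p)}$, so we take
$H=6n(E+p)$. Finally, there is no eigenvalue below $d_n$. For $\sigma=d_n$,
however, all terms of (\ref{c0}) are negative, so $W_0=|c(t)|\le M$ and we may put
$K_n=1$. With these changes Theorem \ref{main} holds, which removes the
corresponding conditions of \cite{JSB2}.

\subsection{Singular value decomposition of a triangular arrowhead matrix}

Let $B=\left[\begin{smallmatrix}D&z\\0&\alpha\end{smallmatrix}\right]$, where
$\alpha$ and all $\zeta_j$ are nonzero, and the $|d_j|$ are distinct and nonzero.
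Then
$$
BB^T=\diag(D^2,0)+ww^T,\qquad w=\begin{bmatrix}z^T&\alpha\end{bmatrix}^T.
$$
The $d_j^2$ are exact $2p$-bit numbers, so Section 6.2 applies with working
precision $2p$. Parts (a) and (b) give each singular value $\varsigma$ and its
left singular vector $q$ to high relative accuracy, at the costs stated there. As
in \cite{JSB}, the other singular vector follows without subtractions. Its
components are $d_jq_j/\varsigma$ for $j<n$, and $\varsigma q_n/\alpha$.

\appendix
\section{Proofs}

\subsection*{Proof of Theorem \ref{Tschur}.}

All additions are exact, so the stored lists have the required sums. A fraction of
level $e$ has modulus strictly between $2^{e-1}$ and $2^{e+1}$. By construction,
the levels in a list differ by at least $4$. If $q_0$ has the highest level $e$,
then
$$
\sum_{q\ne q_0}|q|<2^{e-3}\Big(1+\frac1{16}+\frac1{16^2}+\cdots\Big)
<\frac4{15}\,|q_0|.
$$
Therefore $\sum|q|\le\frac{19}{11}|S(t)|$. To evaluate $S(t)$, we truncate each
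numerator and denominator to its leading $sp$ bits, divide, and add the at most
$n$ quotients. The error is $O(u^s)\sum|q|=O(u^s)|S(t)|$, and the cost is
$O(ns^2)$.

It remains to count the operations in Algorithm \ref{schur}. The \emph{length} of
a fraction is the number of bits of its numerator. Its \emph{weight} is the number
of original terms of which it is the sum. Each original nonzero term can be
written as a fraction of length at most $2p$. Consider fractions of lengths
$L,L'$ and levels $e,e'$, with $0\le e-e'\le3$. Their sum is
$$
2^{e'}\,\frac{\pm2^{e-e'}ab'\pm a'b}{bb'},
$$
and both integers here are below $2^{L+L'+4}$ in modulus. If the sum is nonzero,
we shift the shorter integer to the left and adjust the exponent. The result is a
fraction of length at most $L+L'+4$. By induction, a fraction of weight $w$ has
length at most $w(2p+4)-4$.

Adding fractions of weights $w$ and $w'$ therefore costs $O(ww')$ operations. Two
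original terms are brought together at most once, so the products $ww'$ sum to at
most $n(n-1)/2$. There are fewer than $2n$ searches of the list and at most $n$
copies. Each costs $O(n)$, since the total weight of a list is at most $n$.
$\square$

\subsection*{Proof of Theorem \ref{Ttest}.}

Write $x=\sigma+\mu$, $\lambda=\lambda_k$ and $m_j=\max\{t,|\delta_j|\}$. For near
and far poles alike,
$$
|\tau_j|=\frac{t\,\zeta_j^2}{m_j|d_j-x|},\qquad
|d_j-\lambda|\le|\delta_j|+t+\theta t\le(2+\theta)m_j.
$$
Since $f(\lambda)=0$,
$$
f(x)=(\lambda-x)\Big(1+\sum_j\frac{\zeta_j^2}{(d_j-x)(d_j-\lambda)}\Big).
$$
No pole lies between $x$ and $\lambda$, so all summands are positive. Hence
$$
|f(x)|\ge\theta t\Big(1+\sum_j\frac{\zeta_j^2}{(2+\theta)m_j|d_j-x|}\Big)
\ge\frac{\theta}{2+\theta}\,T,
$$
which is (\ref{lower}).

By (\ref{split}), $|c(t)|\le|f(x)|+T$, so $M\le|f(x)|+3T$. Under the stated
assumptions, the computed value of (\ref{split}) has error at most
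$\kappa u(|f(x)|+3T)$ for an absolute constant $\kappa$. The report can be wrong
only if this error is at least $|f(x)|$. In that case (\ref{lower}) gives
$\theta/(2+\theta)\le3\kappa u/(1-\kappa u)$, so $\theta=O(u)$. $\square$

\subsection*{Proof of Theorem \ref{Tval}.}

The symmetric matrix $2^{E+p}(A-\sigma I)$ has integer entries. By its row sums,
its norm is at most $(n+1)2^{2E+p}\le R:=2^{2(E+p)}$. The product of its nonzero
eigenvalues is, up to sign, a nonzero coefficient of the characteristic
polynomial, and so has modulus at least one. Each nonzero eigenvalue therefore has
modulus in $[R^{1-n},R]$. Division by $2^{E+p}$ proves the first claim, because
$R^n=2^H$.

A zero eigenvalue is detected exactly by Theorem \ref{Tschur}, and so is the sign
of a nonzero one. The initial bracket thus contains $\lambda_k$. It holds at most
$2^pH+1$ floating-point numbers. The number of tests is $O(p+\log H)=O(\ell)$, and
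each costs $O(n)$.

For $\sigma=0$, each $d_j-x$ is a difference of floating-point numbers, so each
$\tau_j$ has relative error $O(u)$. The same holds for $c(t)=S(t)$ by Theorem
\ref{Tschur}. By Theorem \ref{Ttest}, all tests are reliable. Let $a\le b$ be the
moduli of the final endpoints. Each endpoint is an initial one or was set by a
reliable test, so
$$
a\,(1-O(u))\le|\lambda_k|\le b\,(1+O(u)).
$$
No floating-point number lies between the endpoints, so $b\le(1+2u)a$, and the
error bound follows. $\square$

\subsection*{Proof of Theorem \ref{TW}.}

Throughout the proof, near and far refer to the given $t$, and $c=c(t)$.

\textit{(i)} For $r>0$ define
$$
\Phi(r)=r\Big(1+\sum_{\far}\frac{\zeta_j^2}{|\delta_j|(|\delta_j|+r)}\Big).
$$
The function $\Phi(r)$ is increasing and $\Phi(r)/r$ is nonincreasing. We first
show that
\begin{equation}\label{Phi}
M\ge\Phi(r_0),\qquad r_0=\max\{t,G_i/2\}.
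\end{equation}
Since $|\delta_j-\mu|\le|\delta_j|+t$, we have $T\ge\Phi(t)$. This settles the case
$t\ge G_i/2$.

Let $t<G_i/2$. One of $\lambda_i,\lambda_{i+1}$ equals $\sigma+\nu$ with
$|\nu|\ge G_i/2>t$, and no pole lies strictly between $\sigma$ and $\sigma+\nu$.
For a far pole this gives
$$
0<\delta_j(\delta_j-\nu)\le|\delta_j|(|\delta_j|+|\nu|).
$$
For a near pole it gives $\delta_j\nu\le0$, and so
$|\delta_j-\nu|\ge|\nu|>t\ge|\delta_j-\mu|/2$. The equation $f(\sigma+\nu)=0$ can
be written as
$$
c-\sum_{\near}\frac{\zeta_j^2}{\delta_j-\nu}
=\nu\Big(1+\sum_{\far}\frac{\zeta_j^2}{\delta_j(\delta_j-\nu)}\Big).
$$
The left side has modulus at most $|c|+2\sum_{\near}|\tau_j|\le M$. The right side
has modulus at least $\Phi(|\nu|)\ge\Phi(G_i/2)$. This proves (\ref{Phi}).

Now write $W_1=|S(2|\sigma|)|+Q$. For $j\in J$ we have
$|\delta_j|+|\sigma|\le2|d_j|$, and for $j\notin J$ we have
$|\delta_j|+|\sigma|\le4|\sigma|$. A comparison term by term gives
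$Q\le4\Phi(|\sigma|)$. By (\ref{c1}), $|S(2|\sigma|)|\le|c|+Q$. Using the
monotonicity properties of $\Phi$, and then (\ref{Phi}), we get
$$
W_1\le|c|+8\Phi(|\sigma|)\le|c|+8\max\{1,|\sigma|/r_0\}\,\Phi(r_0)
\le9\max\{1,|\sigma|/r_0\}\,M.
$$

\textit{(ii)} Put $X^2=\sum_{\far}\zeta_j^2/\delta_j^2$ with $X\ge0$. The pole
$d_i$ is near, and $|\delta_j-\mu|\le2|\delta_j|$ for the far poles. Thus
$$
T\ge\frac{\zeta_i^2}{t}+\frac{tX^2}{2}\ge\sqrt2\,|\zeta_i|X.
$$
By (\ref{c0}), the Cauchy--Schwarz inequality and $K_z\ge1$,
$$
W_0\le|c|+2\sum_{\far}\frac{\zeta_j^2}{|\delta_j|}\le|c|+2\|z\|_2X
\le|c|+\sqrt2\,K_zT\le K_zM.
$$

\textit{(iii)} By (\ref{sep}), all poles other than $d_i$ are far. Hence
$W_0=K_b|c|$.

For $t\ge u|\sigma|/2$, part (i) gives $W\le18M/u$. For smaller $t$, the three
parts together give $W\le18K_iM$. $\square$

\subsection*{Proof of Theorem \ref{Tacc}.}

Each term of (\ref{c0}) and (\ref{c1}) is computed with relative error $O(u^s)$.
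For $S(2|\sigma|)$ this is Theorem \ref{Tschur}. The other terms are products and
quotients of data and of differences of data. Therefore
$\widetilde W=W(1+O(u))$ and, after the final rounding,
\begin{equation}\label{cerr}
|\widetilde c-c(t)|\le O(u^s)W+O(u)|c(t)|.
\end{equation}
If (\ref{accept}) holds, then $u^{s-1}W\le O(1)(M+|\widetilde c-c(t)|)$. Inserting
this into (\ref{cerr}) gives
$|\widetilde c-c(t)|\le O(u)(M+|\widetilde c-c(t)|)$, and the first claim follows.

Under either condition of the second claim, Theorem \ref{TW} gives
$u^{s-1}W\le18M$. Then (\ref{cerr}) shows that
$|\widetilde c\,|+2\widetilde T=M(1+O(u))$. Hence (\ref{accept}) holds for small
$u$. $\square$

\subsection*{Proof of Theorem \ref{Tpair}.}

Let $\mu_+=\lambda_i-d_i>0$ and $\mu_-=\lambda_{i+1}-d_i<0$, so that
$G_i=\mu_+-\mu_-$. In this proof $j$ ranges over the poles other than $d_i$. By
(\ref{sep}), $|\mu_\pm|\le G_i\le u|\delta_j|$. Hence
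$$
\pi_j:=(\delta_j-\mu_+)(\delta_j-\mu_-)=\delta_j^2(1+O(u)),\qquad
\widehat g:=1+\sum_j\frac{\zeta_j^2}{\pi_j}=g(1+O(u)).
$$
The vectors $x_i$ and $x_{i+1}$ from (\ref{vec}) are orthogonal, which means that
$\mu_+\mu_-=-\zeta_i^2/\widehat g$. Set
$$
\widehat y=\frac{\mu_+x_i-\mu_-x_{i+1}}{G_i},\qquad
\widehat y'=\frac{\mu_+\mu_-}{\zeta_iG_i}\,(x_i-x_{i+1}).
$$
By (\ref{vec}), the components $i$ and $n$ of these vectors are exactly those in
(\ref{pair}). In particular, the vectors are independent. The other components are
$$
\widehat y_j=\frac{\zeta_j\delta_j}{\pi_j}=y_j(1+O(u)),\qquad
\widehat y'_j=-\frac{\zeta_i\zeta_j}{\widehat g\,\pi_j}=y'_j(1+O(u)).
$$
Further, $\|\widehat y\|_2^2=\widehat g(1+O(u))$ and $\|\widehat y'\|_2\ge1$, while
$$
|\widehat y^T\widehat y'|\le|\zeta_i|\sum_j\frac{\zeta_j^2}{\widehat g\,\pi_j}\,
\frac{|\delta_j|}{\pi_j}\le(1+O(u))\,\frac{u\,|\zeta_i|}{G_i}.
$$
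Since $|\zeta_i|/\sqrt{\widehat g}=\sqrt{|\mu_+\mu_-|}\le G_i/2$, the last claim
follows. $\square$

\subsection*{Proof of Theorem \ref{main}.}

\textit{(a)} This follows from Theorems \ref{Tschur} and \ref{Tval}.

\textit{(b)} We first check that every completed call of $\mathbf{test}$ is
reliable. For $t<|\sigma|$ this follows from (\ref{adm}) and Theorems \ref{Ttest}
and \ref{Tacc}. For $t\ge|\sigma|$, the point $\widetilde x=fl(\sigma+\mu)$ is
within $2ut$ of $\sigma+\mu$. By (\ref{adm}), $\sigma+\mu$ is at distance at least
$t/4$ from all poles, so $\widetilde x\in I_k$. The report on $\widetilde x$ is
correct unless $|\widetilde x-\lambda_k|=O(u)|\widetilde x|=O(u)t$. Hence the
report on $\sigma+\mu$ is correct unless $|\sigma+\mu-\lambda_k|=O(u)t$.

Let $\mu_*=\lambda_k-\sigma$ for the selected pole. Theorem \ref{Tval} and the
reliability of the test at $h$ give $2^{-H}\le|\mu_*|\le h(1+O(u))$. As in the
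proof of Theorem \ref{Tval}, bisection ends after $O(\ell)$ tests with an
admissible $\widetilde\mu=\mu_*(1+O(u))$. The last step is that of
\cite[Theorem 3]{JSB}. By (\ref{adm}),
$$
|fl(\delta_j)-\widetilde\mu-(d_j-\lambda_k)|
\le O(u)(|\delta_j|+|\widetilde\mu|)\le O(u)\,|\delta_j-\widetilde\mu|.
$$
So every component of $x_k$ has relative error $O(u)$. Normalization involves only
a sum of positive terms and preserves this bound.

The tests cost $O(n\ell)$, apart from the tables. By (\ref{sep}),
$h\ge u|d_k|/2$, so by Theorem \ref{Tacc} the test at $h$ needs $s\le2$. By the
same theorem, $s$ never exceeds the first power of two with $s\ge2$ and
$s\ge1+(\log_2K_i)/p$. The costs $O(ns^2)$ of the successive tables grow
geometrically, so the last one dominates. This gives the stated count. It also
gives $s\le2$ when $K_i\le1/u$.

\textit{(c)} With $s\le4$, each $k$ costs $O(n\ell)$. If $i$ is marked, then
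(\ref{accept}) failed for $s=4$, so $K_i>u^{-3}$ by Theorem \ref{Tacc}. In
particular, $G_i<u^3|d_i|$. If $i$ and $i+1$ were both marked, then
$$
d_i-d_{i+1}<\lambda_i-\lambda_{i+2}=G_i+G_{i+1}
<2u^3\max\{|d_i|,|d_{i+1}|\},
$$
which contradicts (\ref{sep}). Thus the marked pairs are disjoint.

An index $k$ is abandoned only when $k-1$ or $k$ is marked, so it belongs to a
marked pair. The columns outside the marked pairs are therefore completed, and the
proof of (b) applies to them. For a marked pair, take as columns of $Y$ the
normalized vectors of Theorem \ref{Tpair}.

In case (b), let $Y$ be the exact eigenvector matrix. In both cases, distinct
columns of $Y$ are orthogonal, except within a marked pair, where their inner
product is $O(u)$. Each column of $\widetilde V$ is within $O(u)$ of the
corresponding column of $Y$ in the 2-norm. Hence every entry of
$\widetilde V^T\widetilde V-I$ is $O(u)$. $\square$

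\begin{thebibliography}{99}

\bibitem{Bar93} J. L. Barlow, Error analysis of update methods for the symmetric
eigenvalue problem, SIAM J. Matrix Anal. Appl. 14 (1993) 598--618.

\bibitem{Dek71} T. J. Dekker, A floating-point technique for extending the
available precision, Numer. Math. 18 (1971) 224--242.

\bibitem{Dem02} J. Demmel, The complexity of accurate floating point computation,
Proc. ICM 2002, Vol. III; arXiv:math/0305004.

\bibitem{DGE99} J. Demmel, M. Gu, S. Eisenstat, I. Slapni\v{c}ar, K. Veseli\'c,
Z. Drma\v{c}, Computing the singular value decomposition with high relative
accuracy, Linear Algebra Appl. 299 (1999) 21--80.

\bibitem{DMM03} F. M. Dopico, J. M. Molera, J. Moro, An orthogonal high relative
accuracy algorithm for the symmetric eigenproblem, SIAM J. Matrix Anal. Appl. 25
(2003) 301--351.

\bibitem{GE95} M. Gu, S. C. Eisenstat, A divide-and-conquer algorithm for the
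symmetric tridiagonal eigenproblem, SIAM J. Matrix Anal. Appl. 16 (1995) 172--191.

\bibitem{JSB} N. Jakov\v{c}evi\'c Stor, I. Slapni\v{c}ar, J. L. Barlow, Accurate
eigenvalue decomposition of arrowhead matrices and applications, arXiv:1302.7203
(whose numbering we use); journal version in Linear Algebra Appl. 464 (2015)
62--89.

\bibitem{JSB2} N. Jakov\v{c}evi\'c Stor, I. Slapni\v{c}ar, J. L. Barlow, Forward
stable eigenvalue decomposition of rank-one modifications of diagonal matrices,
Linear Algebra Appl. 487 (2015) 301--315; arXiv:1405.7537.

\bibitem{ORO05} T. Ogita, S. M. Rump, S. Oishi, Accurate sum and dot product,
SIAM J. Sci. Comput. 26 (2005) 1955--1988.

\bibitem{OS90} D. P. O'Leary, G. W. Stewart, Computing the eigenvalues and
eigenvectors of symmetric arrowhead matrices, J. Comput. Phys. 90 (1990) 497--505.

\bibitem{OX21} X. Ou, J. Xia, SuperDC: Stable superfast divide-and-conquer
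eigenvalue decomposition, arXiv:2108.04209.

\bibitem{Pri91} D. M. Priest, Algorithms for arbitrary precision floating point
arithmetic, Proc. 10th IEEE Symposium on Computer Arithmetic, 1991.

\bibitem{She97} J. R. Shewchuk, Adaptive precision floating-point arithmetic and
fast robust geometric predicates, Discrete Comput. Geom. 18 (1997) 305--363.

\bibitem{ST91} D. C. Sorensen, P. T. P. Tang, On the orthogonality of eigenvectors
computed by divide-and-conquer techniques, SIAM J. Numer. Anal. 28 (1991)
1752--1775.

\end{thebibliography}
\end{document}
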